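# OPTIMAL APPROXIMATION AND FASTER ALGORITHMS FOR k-COLORABLE SUBGRAPHS OF CHORDAL GRAPHS

Claude

*Autonomous unpublished manuscript*

We show that a maximum weight $k$-colorable subgraph of an $n$-node chordal graph can be approximated within $1-O(1/\sqrt k)$ in deterministic polynomial time, with $k$ part of the input, and that the order of the error is optimal unless P = NP. This gives an approximation scheme with running time $n^{O(1/\varepsilon^2)}$. The order of this exponent is optimal if quadratic equations over $\mathbb F_2$ require time exponential in the number of unknowns. For unit weights, time $2^{O(1/\varepsilon^3)}n^{O(1)}$ suffices. For fixed $k\ge2$ we solve the problem and its connected version exactly in $O(n^{k+\delta_k})$ arithmetic operations, where $\delta_k<1$ and $\delta_k\to0$ as $k\to\infty$.

Keywords: Chordal graph, k-colorable subgraph, approximation scheme, matrix multiplication

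## 1. Introduction

Let $G(V,E)$ be a finite simple graph with $n$ nodes and nonnegative integer node weights $w$. We write $G(U)$ for the subgraph induced by $U$, and $x(U)$ for the sum of a function $x$ over $U$. A *clique* is any set of pairwise adjacent nodes. The graph is *chordal* if it has no induced cycle of length four or more.

The *maximum weight $k$-colorable subgraph problem* asks for a set $U$ of largest weight such that $G(U)$ has a proper coloring with $k$ colors. In the *connected* version, $G(U)$ must also be connected. An algorithm has *ratio* $\rho$ if its solution always weighs at least $\rho$ times the optimum. An *approximation scheme* achieves ratio $1-\varepsilon$ for any given $0<\varepsilon<1$.

Yannakakis and Gavril [20] solved both versions on chordal graphs in time $n^{O(k)}$, using tables that can have $\Omega(n^{k+1})$ entries. They also proved NP-hardness when $k$ is part of the input. For that case Chakaravarthy and Roy [3] obtained ratio $1/2$. The best result known to us is due to DeHaan and Friggstad [5], who round a linear program with ratio $1-2/k^{1/3}$. Together with [20], this yields a scheme with running time $n^{O(1/\varepsilon^3)}$.

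Our main result is that the best ratio attainable in polynomial time is $1-\Theta(1/\sqrt k)$, unless P = NP. The algorithm is deterministic and reduces the time of the scheme to $n^{O(1/\varepsilon^2)}$. We give two conditional lower bounds for this time. A scheme running in time $n^{O(1/\varepsilon^{2-\delta})}$, for some $\delta>0$, would solve 3SAT with $N$ clauses in time $2^{O(N^{1-\delta'})}$ for some $\delta'>0$. A scheme running in time $f(\varepsilon)n^{o(1/\varepsilon^2)}$, for any function $f$, would solve systems of quadratic equations in $N$ unknowns over $\mathbb F_2$ in time $O(2^{\delta N})$ for every $\delta>0$. Neither bound assumes the exponential time hypothesis, which has recently been reported to fail (see [14]). For unit weights we remove $\varepsilon$ from the exponent of $n$ altogether. These approximation results concern the problem without connectivity.

We also speed up the exact algorithms of [20], for both versions. Let $\omega(p,1,1)$ be the exponent of multiplying an $m^p\times m$ matrix by an $m\times m$ matrix over the rationals. For fixed $k\ge2$ we use $O(n^\tau)$ arithmetic operations, for any $\tau>\omega(k-1,1,1)$. Fast square multiplication gives $\omega(k-1,1,1)<k+0.38$, and Lotti and Romani [12] proved that $\omega(k-1,1,1)-k\to0$. Recent preprints ([19], building on [16]; see also [11]) give $\omega(k-1,1,1)\le k+1/(4k-4)$. The case $k=2$ finds maximum weight induced forests and trees in matrix multiplication time.

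## 2. Chordal graphs with a fixed number of colors

The nodes of a chordal graph can be numbered $1,\dots,n$ in linear time so that the set $P(v)$ of smaller neighbors of each node $v$ is a clique [18]. Form a tree $T$ with an extra root $0$, where $P(0)=\emptyset$. The parent of $v$ is the largest element of $P(v)$, or $0$ if $P(v)$ is empty. Write $s\preceq t$ if $s$ is an ancestor of $t$ or equals $t$, and let $T_v=\{u:v\preceq u\}$.

If $p$ is the parent of $v$, then $P(v)\subseteq P(p)\cup\{p\}$, because $P(v)$ is a clique. By induction, $P(t)$ consists of proper ancestors of $t$, and

$$P(s)\cap P(t)=\{u\in P(t):u\prec s\}\qquad\text{whenever } s\preceq t.\tag{1}$$

We need two standard facts.

**Lemma 2.1.** *$G(U)$ is $k$-colorable if and only if $|P(v)\cap U|\le k-1$ for all $v\in U$. A nonempty $G(U)$ is connected if and only if $P(v)\cap U\neq\emptyset$ for all $v\in U$ except the smallest.*

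**Proof.** The first condition is necessary because $P(v)\cup\{v\}$ is a clique, and sufficient by greedy coloring. The second is clearly sufficient. For its necessity, take a shortest path in $G(U)$ from $v$ to the smallest node. The largest node of this path is not internal, since its two neighbors on the path would then be adjacent. So it is $v$. □

Fix $k\ge2$. Let $D=\{0,\dots,k-1\}$ for the ordinary problem and $D=\{1,\dots,k-1\}$ for the connected one. We start from a dynamic program like that of [20], but store only the gain from allowing each node. This extends the reduced weights in Frank's algorithm for $k=1$ [9]. We then evaluate the gains by rectangular matrix products, a tool used for dominating sets in [7].

For $v\in V$ and $S\subseteq P(v)$, let $f_v(S)$ be the largest weight of a set $U\subseteq T_v$ such that $|P(u)\cap(U\cup S)|\in D$ for every $u\in U$. For $Q\subseteq P(v)\cup\{v\}$, let $F_v(Q)=\sum_c f_c(Q\cap P(c))$, summed over the children $c$ of $v$. By (1), the choices in different child subtrees are independent once $Q$ is fixed. Distinguishing whether $v$ is chosen gives $f_v(S)=F_v(S)+g_v(S)$, where

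$$g_v(S)=\max\{0,\;w(v)+F_v(S\cup\{v\})-F_v(S)\}\tag{2}$$

if $|S|\in D$, and $g_v(S)=0$ otherwise. We also put $g_v(S)=0$ when $S\not\subseteq P(v)$. Since the gains vanish for $|S|\ge k$, only $O(n^k)$ of them have to be stored.

Induction and (1) give $F_v(Q)=\sum_{u\succ v}g_u(Q\cap P(u))$. Let $A_{ua}$ be $1$ if $a\in P(u)$ and $0$ otherwise. Then

$$F_v(S\cup\{v\})-F_v(S)=\sum_{u>v}\ \sum_{R\subseteq S}\bigl(g_u(R\cup\{v\})-A_{uv}\,g_u(R)\bigr)\prod_{a\in S-R}(1-A_{ua}).\tag{3}$$

Indeed, a node $u$ with $v\notin P(u)$ contributes nothing to either side. For every other $u$, only $R=S\cap P(u)$ can contribute on the right.

Add isolated nodes of weight zero to make $n$ a power of two. We compute the gains recursively on intervals of nodes, beginning with $[1,n]$. On entering an interval, the terms of (3) with $v$ inside it and $u$ beyond it have already been summed. For a single node we apply (2). Otherwise we split the interval into a lower half $I$ and an upper half $I'$, each of size $m$. We process $I'$, add the terms with $v\in I$ and $u\in I'$, and then process $I$.

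The terms to be added are of three kinds.

(a) If $R\ne S$, single out one $a\in S-R$. The term is the product of $1-A_{ua}$ and a number depending only on $u$ and the triple $(v,S-\{a\},R)$. All these sums over $u$ are entries of the product of an $O(mn^{k-2})\times m$ matrix and an $m\times n$ matrix.

(b) The sums $\sum_u g_u(S)A_{uv}$ are entries of the product of an $O(n^{k-1})\times m$ matrix and an $m\times m$ matrix.

(c) The sums $\sum_u g_u(S\cup\{v\})$ vanish unless $|S|\le k-2$, so they take $O(m^2n^{k-2})$ operations directly.

Let $\tau>\omega(k-1,1,1)$; in particular, $\tau>k$. The products in (a) and (b) split into $O((n/m)^{k-1})$ products of an $m^{k-1}\times m$ matrix and an $m\times m$ matrix. One interval therefore costs $O((n/m)^{k-1}m^\tau)$, which also covers (c) and forming the matrices. All intervals of length $2m$ together cost $O(n^km^{\tau-k})$, and the sum over powers of two $m$ is $O(n^\tau)$. The gains lie between $0$ and $w(V)$, so the numbers involved have $O(\log(n+w(V)))$ bits.

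By Lemma 2.1, the optimum of the ordinary problem is $\sum_u g_u(\emptyset)$. An optimal $U$ is built by scanning the nodes in increasing order and adding $u$ when $g_u(U\cap P(u))>0$.

A connected solution with smallest node $v$ lies in $T_v$. Its best weight is $w(v)+F_v(\{v\})=w(v)+\sum_u g_u(\{v\})$. We choose the best $v$, start from $U=\{v\}$, and scan the rest of $T_v$ in the same way. We have proved the following.

**Theorem 2.2.** *For fixed $k\ge2$ and $\tau>\omega(k-1,1,1)$, the maximum weight $k$-colorable subgraph problem and its connected version can be solved on chordal graphs in $O(n^\tau)$ arithmetic operations.*

The 2-colorable chordal graphs are the forests, so we obtain a corollary.

**Corollary 2.3.** *A maximum weight induced forest and a maximum weight induced tree of a chordal graph can be found in $O(n^\tau)$ arithmetic operations, for every $\tau>\omega(1,1,1)$.*

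## 3. Chordal graphs with many colors

Now let $k$ be part of the input. All implied constants in this section are absolute. As in [5], we solve the linear program

$$\max\Bigl\{\sum_v w(v)x_v\ :\ x(P(v))+x_v\le k,\quad 0\le x_v\le1\quad(v\in V)\Bigr\}.\tag{4}$$

Its value $\mathrm{LP}$ is at least the optimum.

The method of [5] scales the solution down, samples nodes, and discards those for which no color remains. Using Chernoff's bound in its analysis would still leave an error of order $\sqrt{(\log k)/k}$. We insert an extra step, in which a node may withdraw because it sees a large fluctuation among its ancestors. The fluctuations are measured at geometrically decreasing scales, as in the chaining method of probability theory.

Assume $25\le k\le n$, and put $\beta=\lceil\sqrt k\rceil$ and $\kappa=k-3\beta\ge\beta$. Choose a prime $q$ between $nk$ and $2nk$. Multiply an optimal solution of (4) by $\kappa/k$ and round each coordinate down to a multiple of $1/q$. Call the result $x$, and put $x_0=0$. Since $w(V)\le n\,\mathrm{LP}$, we have

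$$x(P(v))+x_v\le\kappa,\qquad \sum_v w(v)x_v\ge(1-O(1/\beta))\,\mathrm{LP}.\tag{5}$$

For $s\preceq t$ define
$$d(s,t)=\kappa-x(P(s)\cap P(t)).$$
By (1), $d(s',t')\le d(s,t)$ whenever $s\preceq s'\preceq t'\preceq t$. By (5), the sum of $x$ over the symmetric difference of $P(s)$ and $P(t)$ is at most $2d(s,t)$.

Let $r_j=\kappa/16^j$ and $b_j=\beta/2^j$, and let $J$ be the largest index with $r_J\ge\beta$. For each $j=0,\dots,J$ we place *$j$-marks* on $T$, working down from the root. The root is a $j$-mark. Another node $t$ is a $j$-mark if $d(s,t)>r_j$, where $s$ is the nearest $j$-mark strictly above $t$. (This resembles the division into phases in the analysis of paging.) The only $0$-mark is the root.

Let $M_j(t)$ consist of the two lowest $j$-marks on the path from the root to $t$, including $t$. If the root is the only $j$-mark on that path, let $M_j(t)=\{0\}$.

**Lemma 3.1.** *Let $1\le j\le J$ and $d(v,v)\le r_j$. Then $M_j(v)$ has two elements, and the upper one, $a$, satisfies $r_j<d(a,v)\le2r_j$.*

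**Proof.** Let $b$ be the lowest element of $M_j(v)$. Then $d(b,v)\le r_j$. This is the hypothesis if $b=v$, and otherwise it holds because $v$ is not a $j$-mark. Since $d(0,v)=\kappa>r_j$, the node $b$ is not the root. So $a$ exists, and $d(a,v)\ge d(a,b)>r_j$.

Let $p$ be the parent of $b$. If $p=a$, then $P(b)\subseteq P(a)\cup\{a\}$, and hence $d(a,v)\le d(b,v)+1\le2r_j$.

Otherwise $p$ is not a $j$-mark, so $d(a,p)\le r_j$. The sets $P(a)\cap P(p)$ and $P(b)\cap P(v)$ each have $x$-sum at least $\kappa-r_j$. Both lie in $P(p)\cup\{p\}$, whose $x$-sum is at most $\kappa$. Their intersection therefore has $x$-sum at least $\kappa-2r_j$, and it lies in $P(a)\cap P(v)$. □

We now describe the rounding. Let $\xi_u$, $u\in V$, be 5-wise independent 0–1 variables with means $x_u$. Independently of these, let $\eta_u$ be pairwise independent and uniform on $\{0,1/q,\dots,(q-1)/q\}$. Put

$$Y(t)=\sum_{u\in P(t)}(\xi_u-x_u),\qquad \Delta(s,t)=Y(t)-Y(s),$$

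$$h_u=\sum_{j=1}^J\frac{8}{r_jb_j^3}\sum_{(s,t)}\Delta(s,t)^4.\tag{6}$$

The inner sum runs over the at most four pairs with $s\in M_{j-1}(u)$, $t\in M_j(u)$, $s\preceq t$ and $d(s,t)\le32r_j$.

A node $u$ is *sampled* if $\xi_u=1$. A sampled node *withdraws* if $\eta_u<h_u$. Given $\xi$, it withdraws with probability between $\min(1,h_u)$ and $h_u+1/q$. Let $U'$ be the set of sampled nodes that do not withdraw. We output
$$U=\{v\in U':|P(v)\cap U'|\le k-1\},$$
which induces a $k$-colorable subgraph by Lemma 2.1.

**Lemma 3.2.** *Every node $v$ belongs to $U$ with probability at least $(1-O(1/\beta))x_v$.*

**Proof.** Assume $x_v>0$, and condition throughout on $\xi_v=1$. The other $\xi_u$ remain 4-wise independent, with the same means.

For $s\preceq t\preceq v$, the variable $\Delta(s,t)$ is a signed sum of the terms $\xi_u-x_u$ over the symmetric difference of $P(s)$ and $P(t)$. This set does not contain $v$. So $\Delta(s,t)$ has mean zero, and

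$$\mathbf E\,\Delta(s,t)^2\le2d(s,t),\qquad \mathbf E\,\Delta(s,t)^4\le2d(s,t)+12d(s,t)^2.$$

Consequently

$$\mathbf E\,h_v=O\Bigl(\sum_j r_j/b_j^3\Bigr)=O\Bigl(\frac{\kappa}{\beta^3}\sum_j2^{-j}\Bigr)=O(1/\beta).\tag{7}$$

Thus $v$ withdraws with probability $O(1/\beta)$. It remains to prove the same bound for the event $|P(v)\cap U'|\ge k$.

Let $\sigma=d(v,v)=\kappa-x(P(v))$. Let $i$ be the largest index in $\{1,\dots,J\}$ with $r_i\ge2\sigma$, or $0$ if there is none. Then $r_i\le16\max(\beta,2\sigma)$. Let $a_0$ be the root, and for $1\le j\le i$ let $a_j$ be the upper element of $M_j(v)$. These nodes do not depend on the random choices. Lemma 3.1 and $d(a_0,v)=r_0$ give
$$r_j\le d(a_j,v)\le2r_j\qquad(0\le j\le i).$$
By the monotonicity of $d$, we have $a_0\prec a_1\prec\dots\prec a_i\preceq v$ and $d(a_{j-1},a_j)\le32r_j$.

For $1\le j\le i$ put
$$L_j=\Delta(a_{j-1},a_j)^4/b_j^3,\qquad B_j=\{u\in P(v):a_j\preceq u\},$$
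and let $L=\sum_j L_j$. By (1), $x(B_j)=d(a_j,v)-\sigma\ge r_j/2$.

If $a_j\preceq u\preceq v$, then $a_j\in M_j(u)$ and $a_{j-1}\in M_{j-1}(u)$. Hence the term $8L_j/r_j$ occurs in (6) for every $u\in B_j$, and also for $u=v$.

Each of the following conditions fails with probability $O(1/\beta)$.

(a) $h_v\le1$. This follows from (7) and Markov's inequality.

(b) $\xi(B_j)\ge r_j/4$ for all $1\le j\le i$. By Chebyshev's inequality, index $j$ fails with probability at most $4/x(B_j)\le8/r_j$. These bounds form a geometric series with largest term at most $8/\beta$.

(c) $\Delta(a_i,v)\le\sigma+\beta$. The variance is at most $4r_i=O(\sigma+\beta)$, and Chebyshev's inequality applies.

Fix an outcome of $\xi$ satisfying (a)–(c). For real $z$ and $b>0$ we have $z\le b+z^4/b^3$. Also $\sum_{j\ge1}b_j\le\beta$ and $Y(0)=0$. The number of sampled nodes of $P(v)$ is therefore

$$\xi(P(v))=\kappa-\sigma+\sum_{j=1}^i\Delta(a_{j-1},a_j)+\Delta(a_i,v)\le\kappa+2\beta+L=k-\beta+L.\tag{8}$$

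Let $Z$ count those among them that withdraw, and let $\mu$ be its mean over $\eta$. For $u\in P(v)$, the sum $\sum_{j:\,u\in B_j}8L_j/r_j$ is at most $h_u$, and also at most $h_v\le1$. A sampled $u$ thus withdraws with at least this probability. By (b),
$$\mu\ge\sum_{j=1}^i\xi(B_j)\,\frac{8L_j}{r_j}\ge2L.$$

By (8), the event $|P(v)\cap U'|\ge k$ requires $Z\le L-\beta\le\mu/2-\beta$. Pairwise independence gives $\operatorname{Var}Z\le\mu$. So this event has probability at most $\mu/(\mu/2+\beta)^2\le1/(2\beta)$. □

By (5) and Lemma 3.2, the expected weight of $U$ is at least $(1-O(1/\beta))\mathrm{LP}$. The variables $\xi_u$ and $\eta_u$ can be read from the values at $u$ of two random polynomials over $\mathbb F_q$, of degrees at most four and one. We try all $q^7$ pairs of polynomials and keep the heaviest $U$.

If $k>n$ we output $V$. The case $k<25$ is covered by taking $C\ge5$ in the following statement.

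**Theorem 3.3.** *There are a constant $C$ and a deterministic polynomial-time algorithm which, given a weighted chordal graph and $k$, finds a $k$-colorable induced subgraph of weight at least $(1-C/\sqrt k)\,\mathrm{LP}$.*

Given $\varepsilon$, we use this algorithm when $k\ge(C/\varepsilon)^2$, and the $n^{O(k)}$ algorithm of [20] otherwise.

**Corollary 3.4.** *The maximum weight $k$-colorable subgraph problem on chordal graphs, with $k$ part of the input, has a deterministic approximation scheme with running time $n^{O(1/\varepsilon^2)}$.*

## 4. Hard chordal graphs

All our lower bounds come from one construction. It encodes consistency by partitions, as in Feige's reduction to covering problems [8]. It then uses the square-root size of a sum with random signs, in the spirit of the hardness of discrepancy [4].

A *checking tree of width $k$* is a rooted tree whose vertices own variables with finite nonempty domains. Exactly $k$ variables are owned along the path from the root to any leaf; these are *visible* at that leaf. Each leaf carries a set of *checks*. A check is an equation $\phi(y)=\phi'(y')$ between 0–1 valued functions of two distinct visible variables. No variable occurs in two checks of the same leaf. Domains and functions are listed explicitly.

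The tree is *satisfiable* if some assignment to all the variables passes every check. It is *$\delta$-unsatisfiable* if, under every assignment, the average number of failed checks per leaf is at least $\delta k$.

**Lemma 4.1.** *From a checking tree of width $k$ one can construct in polynomial time a chordal graph with polynomially bounded weights and a number $W>0$ with the following properties. The maximum weight of a $k$-colorable subgraph is at least $W$ if the tree is satisfiable. It is at most $(1-\delta/(56\sqrt k))W$ if the tree is $\delta$-unsatisfiable.*

**Proof.** Create a *value node* $(y,a)$ for every variable $y$ and every value $a$ in its domain. For each leaf $\lambda$, make the value nodes of the visible variables into a clique $K_\lambda$.

We partition $K_\lambda$ into $k$ possibly empty parts in two ways. The first partition has one part for each variable. The second is obtained from it as follows. For each check $\phi(y)=\phi'(y')$, replace the two parts of $y$ and $y'$ by
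$$\{(y,a):\phi(a)=1\}\cup\{(y',a'):\phi'(a')=0\}$$
and its complement in their union. Values for $y$ and $y'$ lie in different new parts exactly when they pass the check.

Take a sample space of $O(k^4)$ equally likely vectors $s\in\{-1,1\}^k$ whose coordinates are unbiased and 4-wise independent. A *test* consists of a leaf $\lambda$, one of its two partitions, and a vector $s$. Let $A$ be the union of the parts with sign $+1$, and let $e$ be the number of these parts. For each test, add a clique $B$ of $k-e$ new nodes of weight one, and join all of them to all of $A$. The weight of a value node is the number of tests whose $K_\lambda$ contains it. Let $W$ be the sum of $2k-e$ over all tests.

List the value nodes by the depth of their owners, and the new nodes last. The earlier neighbors of every node form a clique, so the graph is chordal. Every clique lies in some $K_\lambda$ or some $A\cup B$. Moreover,
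$$w(U)=\sum_{\text{tests}}\bigl(|U\cap K_\lambda|+|U\cap B|\bigr).$$
The value nodes of a satisfying assignment meet every part of every partition exactly once. Together with all the new nodes, they form a $k$-colorable set of weight $W$.

Now let $U$ be any $k$-colorable set. Consider a test. Let $n_1,\dots,n_k$ be the numbers of nodes of $U$ in its parts, and put
$$t=k-\sum_i n_i\ge0,\qquad Z=\sum_i s_i(n_i-1).$$
Then $|U\cap A|-e=(Z-t)/2$. Since $A\cup B$ is a clique, the contribution of the test falls short of $2k-e$ by at least
$$t+\max\{0,(Z-t)/2\}\ge\max\{0,Z\}/2.$$

Suppose $U$ misses $m$ parts of the partition. Averaging over $s$, we have $\mathbf EZ=0$, $\mathbf EZ^2\ge m$ and $\mathbf EZ^4\le3(\mathbf EZ^2)^2$. Hölder's inequality gives $\mathbf E|Z|\ge\sqrt{m/3}$. The average shortfall is therefore at least $\mathbf E|Z|/4\ge m/(7\sqrt k)$.

Call a variable *regular* if $U$ contains exactly one of its value nodes. Assign it that value, and assign the other variables arbitrarily. Suppose that at some leaf $U$ misses $m_1$ parts of the first partition and $m_2$ parts of the second. Since $|U\cap K_\lambda|\le k$, at most $2m_1$ visible variables are irregular. A failed check between two regular variables leaves one of its two parts missed. So at most $2m_1+m_2$ checks fail at this leaf, while the average shortfall of its tests is at least $(m_1+m_2)/(14\sqrt k)$.

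All leaves have the same number of tests. If the tree is $\delta$-unsatisfiable, the average shortfall over all tests is thus at least $\delta\sqrt k/28$. Each test contributes at most $2k$ to $W$, and the bound follows. □

**Theorem 4.2.** *There is a constant $c>0$ such that achieving ratio $1-c/\sqrt k$ on weighted chordal graphs, with $k$ part of the input, is NP-hard. Moreover, for $0<\delta<1$, an approximation scheme with running time $n^{O(1/\varepsilon^{2-\delta})}$ would solve 3SAT with $N$ clauses in time $2^{O(N^{1-\delta/3})}$.*

**Proof.** We use Dinur's PCP theorem [6] with the occurrence reduction of [17], in the following form. There are constants $b$ and $\gamma>0$ and a polynomial-time map from 3SAT formulas with $N$ clauses to 3SAT formulas with $k\le N(\log N)^{O(1)}$ clauses, in which each Boolean variable occurs at most $b$ times. Satisfiable formulas remain satisfiable. In the image of an unsatisfiable formula, every assignment violates at least $\gamma k$ clauses.

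Let the root own one variable for each clause, ranging over the assignments that satisfy that clause. For any two clauses and any Boolean variable they share, check that they give it the same value. Each clause occurs in at most $3b$ checks, so the checks can be divided greedily into $6b$ matchings. Make each matching a leaf.

A satisfiable formula gives a satisfiable tree. Conversely, suppose $f$ checks fail. Give every Boolean variable its value in some clause containing it. At most $f$ Boolean variables have conflicting values in different clauses, so at most $bf$ clauses are violated. An unsatisfiable formula thus gives a $\gamma/(6b^2)$-unsatisfiable tree, and Lemma 4.1 proves the first assertion.

For the second, take $\varepsilon=c/\sqrt k$. Since $n=N^{O(1)}$, the scheme runs in time $N^{O(k^{1-\delta/2})}=2^{O(N^{1-\delta/3})}$. □

This proof makes $k$ large, so it says nothing about schemes with an arbitrary factor $f(\varepsilon)$ in their running time. For fixed $k$ we use the levels of a checking tree as the rounds of an interactive proof. Interaction is known to allow proofs of linear length [2]. Our protocol adapts the interleaved code test of [1]; see also the vector-valued codes of [10].

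**Theorem 4.3.** *Suppose that, for some $\delta>0$, solvability of systems of quadratic equations in $N$ unknowns over $\mathbb F_2$ cannot be decided in time $O(2^{\delta N})$. Then there are $\alpha,c>0$ such that, for every sufficiently large fixed $k$, no algorithm with running time $O(n^{\alpha k})$ has ratio $1-c/\sqrt k$ on weighted chordal graphs. In particular, no approximation scheme runs in time $f(\varepsilon)n^{o(1/\varepsilon^2)}$.*

**Proof.** Since $z^2=z$ in $\mathbb F_2$, we can write the system as $\varphi_l(u)=e_l$, $1\le l\le M$, with homogeneous quadratic forms $\varphi_l$. As usual, the equations are taken to be linearly independent, so $M\le N^2+1$. Let $k\ge12$, and put $g=\lfloor k/12\rfloor$, $p=4g$, $m=\lceil N/g\rceil$ and $X=\mathbb F_2^m$. After adding unused unknowns, write $u=(u_1,\dots,u_g)\in X^g$.

By the Gilbert–Varshamov bound, some $p\times g$ binary matrix $\Gamma$ generates a code of dimension $g$ and distance at least $p/10$. Index its rows by $\mathbb Z_p$. For a $g$-tuple $a$ or a $g\times g$ array $B$ with entries in any vector space over $\mathbb F_2$, put $\hat a=\Gamma a$ and $\hat B=\Gamma B\Gamma^{\mathsf T}$. Encodings of distinct tuples differ in at least $1/10$ of their positions, as one sees by applying a linear functional that distinguishes the tuples. Applying this to columns and then to rows shows that encodings of distinct arrays differ in at least $1/100$ of their positions.

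Let $F$ be the smallest field of characteristic two with at least $2(2^pm+M)$ elements. For $z\in F$, define the $\mathbb F_2$-linear map $H_z:X\to F$ by $H_z(a)=\sum_{l=1}^m a_lz^l$. Grouping monomials by blocks, write
$$\sum_l z^l\varphi_l(u)=\sum_{i,i'}Q^z_{ii'}(u_i,u_{i'}),$$
where the maps $Q^z_{ii'}:X\times X\to F$ are $\mathbb F_2$-bilinear. Let $Q_z(a,b)\in F^{g\times g}$ list all the values $Q^z_{ii'}(a,b)$.

A *claim* for $z$ is a pair $(h,B)$, where $h\in F^g$ and $B$ is a $g\times g$ array with entries in $F^{g\times g}$ satisfying
$$\sum_{i,i'}(B_{ii'})_{ii'}=\sum_l z^le_l.\tag{9}$$
For $a,b\in X$, the triple $(a,b,(h,B))$ is *correct at* $(j,j')$ if $H_z(a)=\hat h_j$ and $Q_z(a,b)=\hat B_{jj'}$. Identify the elements of $X$, the claims, and an extra symbol $\bot$ with distinct bit strings of a common length $O(m+g^4\log|F|)$.

The checking tree has four levels. Below, $j$ ranges over $\mathbb Z_p$.

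1. The root owns variables $y_j$ with domain $X$, and $k-3p$ unused variables with one value each.
2. The root has a child for each $z\in F$. This child owns variables $y'_j$ ranging over the claims for $z$.
3. Each such vertex has a child for each $(s,t)\in\mathbb Z_p^2$. This child owns variables $y''_j$ ranging over the triples $(a,b,(h,B))$.
4. Each of these has a leaf for each $r\in\{1,2,3\}$ and each linear functional $\psi$ on the bit strings. For every $j$, the leaf checks that $\psi$ agrees on two strings. The first is the value of the $r$th variable in the list $y_j,\,y_{j+s},\,y'_{j+t}$. The second is the $r$th component of $y''_j$ if that triple is correct at $(j,j+s)$, and is $\bot$ otherwise.

The width is $k$, and the checks at each leaf use disjoint pairs of variables.

Suppose $u$ solves the system. Take $y=\hat u$. Let every $y'_j$ be the claim with $h_i=H_z(u_i)$ and $B_{ii'}=Q_z(u_i,u_{i'})$, and let $y''_j=(y_j,y_{j+s},y'_{j+t})$. By linearity and bilinearity, this triple is correct at $(j,j+s)$. So all checks pass.

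Suppose instead that there is no solution, and fix any assignment. Let $\theta=1/300$. We show that, for at least half of the values $z$ and every claim $(h,B)$, the triple $(y_j,y_{j'},(h,B))$ is incorrect at $(j,j')$ for at least a fraction $\theta$ of the pairs $(j,j')$.

First assume that $y$ differs from some $\hat u$ in at most $\theta p$ positions. Since $u$ is not a solution, $\sum_l z^l(\varphi_l(u)-e_l)\neq0$ for all but at most $M$ values of $z$. For such $z$, condition (9) forces $B$ to differ from the array $(Q_z(u_i,u_{i'}))$. Hence $\hat B_{jj'}\ne Q_z(\hat u_j,\hat u_{j'})$ for at least $1/100$ of the pairs. Replacing $\hat u$ by $y$ affects at most a fraction $2\theta$ of the pairs, and $1/100-2\theta=\theta$.

Now assume that $y$ differs from every $\hat u$ in more than $\theta p$ positions. The span of the $y_j$ has at most $2^p$ elements. So $H_z$ is injective on it for all but at most $2^pm$ values of $z$. For such $z$, choose an $\mathbb F_2$-linear map $\pi:F\to X$ with $\pi(H_z(y_j))=y_j$ for all $j$. Given a claim, put $u_i=\pi(h_i)$. Whenever $H_z(y_j)=\hat h_j$ we get $y_j=\hat u_j$. Therefore $H_z(y_j)\ne\hat h_j$ for more than $\theta p$ indices $j$, as required.

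For random $j,s,t$, the vector $(j,j+s,j+t)$ is uniform on $\mathbb Z_p^3$. Thus $(y_j,y_{j+s},y'_{j+t})$ is incorrect at $(j,j+s)$ for at least a fraction $\theta/2$ of the choices of $(z,s,t,j)$. For each such choice, $y''_j$ either is incorrect or differs from this triple. So the two compared strings differ for at least one $r$, and half of the functionals $\psi$ detect the difference. The average number of failed checks per leaf is at least $\theta p/12=\Omega(k)$.

Lemma 4.1 now gives an absolute constant $c$ for which ratio $1-c/\sqrt k$ decides the system. For fixed $k$, the size of the graph and the time to construct it are $2^{O(m)}$ times a polynomial in $N$. For large $N$, both are at most $2^{aN/k}$ with an absolute constant $a$. Taking $\alpha=\delta/a$ and $k\ge a/\delta$, an $O(n^{\alpha k})$ algorithm would decide the system in time $O(2^{\delta N})$. The last assertion follows by setting $\varepsilon=c/\sqrt k$ for a sufficiently large fixed $k$. □

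## 5. Unweighted chordal graphs

The weights in Theorem 4.3 cannot be dispensed with. Suppose all weights are one, and let $\mathrm{opt}(X)$ be the optimum in $G(X)$.

Small solutions can be found by color coding, as in the work of Misra et al. [13]. We recall the method. Given $X$ and $\ell$, one can construct in time $2^{O(\ell)}n^{O(1)}$ a family of labelings $X\to\{1,\dots,\ell\}$ such that every set of at most $\ell$ nodes is labeled injectively by one of them [15]. For each labeling and each set of labels, compute a maximum independent set among the nodes with those labels [9]. Dynamic programming over subsets of labels then finds $k$ disjoint, possibly empty, label sets whose independent sets have the largest total size.

The best union found is $k$-colorable and has at least $\min(\ell,\mathrm{opt}(X))$ nodes. So in time $2^{O(\ell)}n^{O(1)}$ we either learn that $\mathrm{opt}(X)\ge\ell$, or obtain an optimal solution with fewer than $\ell$ nodes.

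Take $\ell=\lceil k/\varepsilon\rceil+1$ and apply this procedure to every $T_v$, $v\in V$. Every edge of $G$ joins a node to one of its ancestors, so subtrees rooted at siblings are nonadjacent. If $\mathrm{opt}(T_v)<\ell$ for all $v$, the solutions for the children of the root together form an optimal solution.

Otherwise choose a lowest $v$ with $\mathrm{opt}(T_v)\ge\ell$. The solutions for its children form an optimal solution $S$ for $T_v-\{v\}$, and $|S|\ge\ell-1\ge k/\varepsilon$. Keep $S$, and continue recursively on the subgraph induced by $V'=V-T_v-P(v)$. By (1), no edge joins $S$ to $V'$, so the union of the sets kept is $k$-colorable. Since $P(v)\cup\{v\}$ is a clique,
$$\mathrm{opt}(V)\le|S|+k+\mathrm{opt}(V')\le(1+\varepsilon)|S|+\mathrm{opt}(V').$$

By induction the ratio is at least $1/(1+\varepsilon)\ge1-\varepsilon$, and the time is $2^{O(k/\varepsilon)}n^{O(1)}$. We use this algorithm when $k<(C/\varepsilon)^2$, and Theorem 3.3 otherwise.

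**Theorem 5.1.** *The maximum $k$-colorable subgraph problem on unweighted chordal graphs, with $k$ part of the input, has a deterministic approximation scheme with running time $2^{O(1/\varepsilon^3)}n^{O(1)}$.*
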